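# On the Mézard–Parisi structure of the independent set problem: uniqueness, and a phase with infinitely many levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gibbs measure of the independent set problem on the Erdős–Rényi graph of fixed mean degree, with soft or hard constraints and any finite external field. Kistler and Schmidt conjectured that exactly one Mézard–Parisi structure, possibly with infinitely many levels, yields the free energy. Starting from the recently established Mézard–Parisi variational formula, we prove this conjecture. The multi-overlaps of the unperturbed Gibbs measure converge to those of this structure, and in the limit they are functions of the two-replica overlaps. For soft constraints and every large mean degree, we then exhibit an open set of temperatures and fields where the structure has infinitely many levels, although the replica symmetric fixpoint equation has a unique solution. This refutes a second conjecture of the same authors.

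**Contents.** 1. Introduction. 2. Main results. 3. Uniqueness and convergence. 4. The $T$-operator, and synchronization. 5. Statistics of trees. 6. Infinitely many levels. 7. Appendix.

## 1. Introduction

*How large can a set of pairwise non-adjacent vertices be, and how are the large sets arranged?* On sparse random graphs, statistical mechanics approaches this independent set problem (ISP) through a Gibbs measure. Fix a mean degree $\gamma>0$, a field $h\in\mathbb R$ and an inverse temperature $\beta\in(0,\infty]$. Set $\lambda=e^h$ and $\theta=1-e^{-\beta}$. On the Erdős–Rényi graph $\mathbf G_{N,\gamma/N}$, let
$$
\mathcal G_N(\sigma)=\frac1{Z_N}\,\lambda^{\sum_i\sigma_i}\prod_{\text{edges }ij}(1-\theta\sigma_i\sigma_j),\qquad \sigma\in\{0,1\}^N .
$$
We write $\langle\cdot\rangle$ for the Gibbs average and $f_N=N^{-1}\mathbb E\log Z_N$ for the free energy. The case $\beta=\infty$ is the hard-core model.

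Kistler and Schmidt [9] proved that the spins decouple when $\beta$ or $\gamma$ is small; see [5] for other models. The law of the magnetizations then solves a fixpoint equation $T\nu=\nu$. About the rest of the phase diagram they made two conjectures.

- **(I)** For all parameters there is a unique Mézard–Parisi structure [12] for which the remainder in the interpolation of [7, 19] vanishes. It may have infinitely many levels.
- **(II)** Replica symmetry holds exactly in the region where $T\nu=\nu$ has a unique solution.

The free energy is now known to be the *infimum* of the Mézard–Parisi functional, by work of OpenAI [13]. Panchenko proved such a formula for related models [17]. Extending [16], he also showed that subsequential limits of suitably *perturbed* Gibbs measures can be approximated by Mézard–Parisi structures [18]. These results do not say whether the optimizer is unique, whether it describes the unperturbed measure, or how many levels it has. As [18] points out, the identities used there cannot force the overlaps to reveal the whole tree.

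More is known for fully connected models: uniqueness of the Parisi measure [2], the overlap structure without perturbation [1], and infinitely many levels in the Sherrington–Kirkpatrick (SK) model [4, 11].

We prove (I), with convergence of the Gibbs measure. We also show that infinitely many levels occur, for soft constraints at large $\gamma$, and that they occur inside the uniqueness region of $T$. Thus (II) is false.

The proof of (I) uses the small trees hanging off the graph, which act as a rich family of fields and couplings already present in the model. Differentiating the free energy at these trees, as is done for generic SK-type models in [21, 14], determines enough statistics to reconstruct the structure. To exclude finitely many levels, we split the top level in two by revealing each incoming magnetization with probability $\rho$, and examine the third and fourth derivatives in $\rho$.

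## 2. Main results

### 2.1. Mézard–Parisi structures, and a fact

**Definition 1.** A *$K$-level structure* $S$, $K\ge0$, consists of numbers $0=m_0<m_1<\dots<m_K<1$, random elements $\omega_0,\dots,\omega_K$ of Polish spaces, and a function $X\in[0,1]$ of them, the *magnetization*. For $u\in[0,1]$ we put $\mathcal F_u=\sigma(\omega_l:m_l\le u)$ and $M_u=\mathbb E[X|\mathcal F_u]$.

Only the nested conditional laws of $X$ matter. They form the directing measure $\zeta$ of [9]. A $0$-level structure is simply a law $\nu$ on $[0,1]$.

Let $Y$ be a bounded function of independent copies $X_1,X_2,\dots$ of the magnetization. We use their joint filtration and count any further randomness as $\mathcal F_0$-measurable. Set $Y_u=Y$ for $u\ge m_K$, and
$$
Y_u=\frac1{m_l}\log\mathbb E\big[e^{m_lY_{m_l}}\,\big|\,\mathcal F_u\big]\quad(m_{l-1}\le u<m_l),\qquad \Phi(Y)=\mathbb EY_0 .
$$
Equivalently, $\Phi(Y)=\mathbb E\log\sum_\alpha v_\alpha e^{Y^\alpha}$, where $(v_\alpha)_{\alpha\in\mathbb N^K}$ is the Derrida–Ruelle cascade and the $\omega$'s are drawn along its tree [15, Ch. 2]. With $r$ Poisson$(\gamma)$, let
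$$
\ell(x)=\log(1+e^x),\qquad H=H[X]=h+\sum_{j\le r}\log(1-\theta X_j).
$$
The *Mézard–Parisi functional* is
$$
\mathsf{MP}(S)=\psi(S)-\frac\gamma2\,\Phi\big(\log(1-\theta X_1X_2)\big),\qquad \psi(S)=\Phi(\ell(H)).
$$
For $\theta=1$ the last term of $\mathsf{MP}$ is defined by monotone limits, and $\mathsf{MP}$ may equal $+\infty$.

We need to give a meaning to $K=\infty$. Let $-\log\tau_{ab}$ be the time at which $a,b\in\mathbb N$ merge in the Bolthausen–Sznitman coalescent. Then $\tau$ is ultrametric and $\tau_{12}$ is uniform on $[0,1]$. Given $\tau$, take copies $X^a$ such that $a$ and $b$ share $\omega_l$ while $m_l\le\tau_{ab}$, and evolve conditionally independently afterwards. This is the genealogy of independent samples from the cascade [6].

The *multi-overlaps* of $S$ are
$$
Q_A=\mathbb E\Big[\prod_{a\in A}X^a\,\Big|\,\tau\Big],\qquad q_n=Q_{[n]},\quad [n]=\{1,\dots,n\}.
$$
In particular $Q_{ab}=q(\tau_{ab})$, where $q(u)=\mathbb EM_u^2$ is nondecreasing. Put
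$$
d(S,S')^2=\sum_{n\ge1}2^{-n}\,\mathbb E(q_n-q_n')^2 .
$$
Two finite structures are at distance zero exactly when, after inserting idle levels, they have the same $m_l$ and the same $\zeta$ (see the Appendix). We identify such structures and let $\mathfrak S$ be the completion. Its new points are the structures with *infinitely many levels*.

Expanding the logarithm gives, for independent magnetizations $X,X'$ of $S,S'$,
$$
-\Phi\big(\log(1-\theta XX')\big)=\sum_{n\ge1}\frac{\theta^n}n\,\mathbb E\,q_nq_n'=:(S,S'). \tag{2.1}
$$
Thus $\mathsf{MP}(S)=\psi(S)+\frac\gamma2\|S\|^2$. We rely on the following recent theorem.

**Fact 1** ([13, main theorem]). *For $\beta<\infty$, $f_N$ converges to the infimum of $\mathsf{MP}$ over all finite structures.*

That theorem covers pair interactions $1+b\,\phi(s_1)\phi(s_2)$ between $\pm1$ spins with $b\le0$ and $|b\,\phi\,\phi|<1$. We take $b=-\theta$, $\phi(s)=(1+s)/2$ and field $h/2$. Its Poisson multigraph can be coupled with $\mathbf G_{N,\gamma/N}$ up to $O(1)$ edges on average.

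**Lemma 2.** *The space $\mathfrak S$ is compact. The functional $\mathsf{MP}$ extends to it, and is jointly lower semicontinuous in $S$ and $(\theta,h,\gamma)$. Every $S$ is a limit of finite structures $S^k$ with $\mathsf{MP}(S^k)\to\mathsf{MP}(S)$. For all $\beta\le\infty$, the limit $f=\lim f_N$ exists, is continuous in the parameters, and equals $\min_{\mathfrak S}\mathsf{MP}$.*

### 2.2. The structure is unique, and describes the Gibbs measure

The remainder in (I) is $f_N-\mathsf{MP}(S)$. Conjecture (I) is therefore the first assertion of the next theorem.

**Theorem 3.** *For all $\beta\in(0,\infty]$, $h\in\mathbb R$ and $\gamma>0$, there is exactly one $S^\star\in\mathfrak S$ with $\mathsf{MP}(S^\star)=f$. It depends continuously on $(\beta,h,\gamma)$.*

For independent samples $\sigma^1,\sigma^2,\dots$ from $\mathcal G_N$, let $R_A=N^{-1}\sum_i\prod_{a\in A}\sigma_i^a$.

**Theorem 4.** *For the same parameters, $(R_A)_A$ converges in law under $\mathbb E\langle\cdot\rangle$ to the multi-overlaps $(Q^\star_A)_A$ of $S^\star$. Moreover, $Q^\star_A$ is almost surely a deterministic function of the overlaps $(Q^\star_{ab})_{a\ne b\in A}$.*

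No perturbation and no subsequence is involved. By symmetry between sites, the theorem determines the limiting law of finitely many spins in finitely many replicas:
$$
\mathbb E\Big\langle\prod_{i\le k}\prod_{a\in A_i}\sigma_i^a\Big\rangle\longrightarrow\mathbb E\prod_{i\le k}Q^\star_{A_i}.
$$

### 2.3. The phase of replica symmetry, and infinitely many levels

Let $K^\star\in\{0,1,\dots,\infty\}$ be the least number of levels of $S^\star$. For a law $\nu$ on $[0,1]$, let $H_\nu$ be the field $H$ with $X_j\sim\nu$. The operator of [9] maps $\nu$ to the law $T\nu$ of $\ell'(H_\nu)$.

**Corollary 5.** *The following are equivalent: (a) $K^\star=0$; (b) $f=\mathsf{MP}(\nu)$ for some $\nu$; (c) $R_{12}$ converges in probability to a constant. In that case $T\nu=\nu$.*

We call such parameters *replica symmetric*. They form a closed set, since $S^\star$ is continuous and the $0$-level structures form a compact set.

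**Theorem 6.** *There are $b_1,\delta,\gamma_0>0$ such that, for every $\gamma\ge\gamma_0$, the following holds in the window*
$$
W_\gamma=\{(\beta,h):\ 0<\beta<b_1/\sqrt\gamma,\ \ |h-\gamma\beta/2|<\delta\}.
$$

*i) At every point of $W_\gamma$, the equation $T\nu=\nu$ has exactly one solution.*

*ii) Every replica symmetric point of $W_\gamma$ has a neighborhood on which $K^\star\in\{0,\infty\}$.*

*iii) $K^\star=\infty$ on a nonempty open subset of $W_\gamma\cap\{h>0\}$.*

Theorem 6 concerns soft constraints only. We do not determine $K^\star$ for the hard-core model.

Section 3 derives Theorems 3 and 4 from three propositions, which are proved in Sections 4 and 5. Theorem 6 is proved in Section 6. Lemma 2 and the interpolations are deferred to the Appendix.

## 3. Uniqueness and convergence

An *array* is a random family $Q=(Q_A)$ in $[0,1]$, indexed by the finite sets $A\subset\mathbb N$, with $Q_\emptyset=1$ and with a law invariant under permutations of $\mathbb N$. We call it *synchronized* if almost surely $Q_{12}\ge\min(Q_{13},Q_{23})$ and each $Q_{[n]}$ is a function of $(Q_{ab})_{a<b\le n}$.

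Define algebras $\mathcal D_n$ of symmetric polynomials in $(Q_A)_{A\subset[n]}$ recursively. The algebra $\mathcal D_n$ is generated by the constants, by $Q_{[n]}$, and by the sums
$$
\sum_{A\subset[n],\,|A|=k}\phi(Q|_A),\qquad 1\le k<n,\quad\phi\in\mathcal D_k .
$$

**Proposition 7.** *Some minimizer of $\mathsf{MP}$ has a synchronized array.*

**Proposition 8.** *Let $Q$ be the array of any minimizer, and $Q'$ any subsequential limit in law of $(R_A)$. Then $\mathbb E\phi(Q)=\mathbb E\phi(Q')$ for all $n$ and all $\phi\in\mathcal D_n$.*

**Proposition 9.** *If two arrays satisfy these identities and one of them is synchronized, they have the same law.*

*Proof of Theorems 3 and 4.* Let $S^\star$ be the minimizer of Proposition 7. By Propositions 8 and 9, every limit point of $(R_A)$ has the law of $Q^\star$, and then so does the array of every minimizer $S$. This gives Theorem 4.

The functions $q$ and $q^\star$ are nondecreasing and have the same distribution, so they agree almost everywhere. The variables $q_n$ and $q_n^\star$ are the same function of $(q(\tau_{ab}))$. Hence $S=S^\star$. Continuity follows from uniqueness and Lemma 2. ∎

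*Proof of Corollary 5.* Theorem 3 gives (a)⇔(b), and Theorem 4 gives (a)⇒(c). Under (c), $q^\star$ is constant. Take finite structures $S^k\to S^\star$. The monotone functions $q^k$ converge pointwise on $(0,1)$, and $\mathbb E(M_u-M_{u'})^2=|q^k(u)-q^k(u')|$.

If all $\tau_{ab}$ with $a,b\le n$ lie in $[\varepsilon,1-\varepsilon]$, then $|q^k_n-\mathbb EM_\varepsilon^n|\le n\,\mathbb E|M_{1-\varepsilon}-M_\varepsilon|\to0$. It follows that $S^\star$ is a law $\nu$, and that along $S^k$
$$
M_u-M_{1/2}\to0\ \text{ in }L^2\quad(0<u<1),\qquad \operatorname{Law}(M_{1/2})\to\nu. \tag{3.1}
$$
The equation $T\nu=\nu$ is part of Lemma 10 below. ∎

## 4. The $T$-operator, and synchronization

Given a bounded $Y$, let $\tilde{\mathbb P}$ have density $\exp(Y-\int_0^1Y_t\,dt)$. Its density on $\mathcal F_u$ is $\exp(uY_u-\int_0^uY_t\,dt)$. Backward induction over the levels gives
$$
\Phi(Y+Y')=\Phi(Y)+\tilde\Phi(Y'),\qquad \partial_\varepsilon(Y+\varepsilon Y')_u\big|_{\varepsilon=0}=\tilde{\mathbb E}[Y'|\mathcal F_u], \tag{4.1}
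$$
where $\tilde\Phi$ is computed under $\tilde{\mathbb P}$. If $0\le Y\le\log(1+\lambda)$, as for $Y=\ell(H)$, then the density and its conditional versions lie between $(1+\lambda)^{-1}$ and $1+\lambda$. So for two such variables,
$$
\mathbb E|Y_u-Y'_u|\le(1+\lambda)\,\mathbb E|Y-Y'|. \tag{4.2}
$$
By Jensen's inequality, $Y_u$ is nondecreasing in each exponent used in its recursion.

For a finite structure $S$, let $TS$ be the structure with the same $m_l$ and with magnetization $\ell'(H)$, under the measure $\tilde{\mathbb P}$ of $Y=\ell(H)$. For $K=0$ this is the operator above. We write $(1-\rho)S+\rho S'$ for the structure which chooses $S'$ at level $0$ with probability $\rho$, and $S$ otherwise. Its $q_n$ are affine in $\rho$. A sequence of finite structures is *minimizing* if $\mathsf{MP}(S^k)\to f$.

**Lemma 10.** *Along a minimizing sequence, $d(TS^k,S^k)\to0$. If $S$ is a finite minimizer, then $TS=S$, and $\rho\mapsto\mathsf{MP}((1-\rho)S+\rho S')$ has derivative zero at $0$ for every finite $S'$ with $\|S'\|<\infty$.*

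*Proof.* Adding one magnetization $X'$ to $H$ multiplies $e^{\ell(H)}$ by $1-\theta\ell'(H)X'$. By (4.1) and (2.1), this changes $\psi(S)$ by $-(TS,S')$. Differentiating the Poisson mixture therefore gives
$$
\partial_\rho\,\mathsf{MP}((1-\rho)S+\rho S')\big|_{\rho=0}=-\gamma\,(TS-S,\,S'-S).
$$
The second derivative of $\psi$ along the mixture is at most $2\gamma^2\log(1+\lambda)$, and $\|\cdot\|^2$ is quadratic. With $S'=TS$ we get, for $\rho\in[0,1]$,
$$
f\le\mathsf{MP}(S)-\tfrac12\gamma\rho\,\|TS-S\|^2+\rho^2\gamma^2\log(1+\lambda).
$$
All claims follow from the two displays. ∎

*Proof of Proposition 7.* Take a minimizing sequence $S^k$ converging to a minimizer $S$, and replace $S^k$ by $TS^k$. By Lemma 10 the limit is unchanged. The magnetizations are now at most $\lambda/(1+\lambda)$, so the norms converge and the sequence is still minimizing. In addition, each $S^k$ now has a level-$0$ event of probability $e^{-\gamma}$ on which
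$$
1-\theta X=\kappa:=\frac{1+(1-\theta)\lambda}{1+\lambda}\in(0,1).
$$

*Step 1.* Let $a<b$ lie in an open interval on which the function $q$ of $S$ is constant. We claim that for $Y=\ell(H)$, computed with $S^k$,
$$
\mathbb E|Y_b-Y_a|\to0. \tag{4.3}
$$
Write $e^H=\lambda\kappa^J\Pi$, where $J$ counts the copies for which the above event occurs. Then $J$ is Poisson$(\gamma e^{-\gamma})$ and independent of the remaining copies, which make up $\Pi\in[0,1]$. Put $Y(z)=\log(1+z\Pi)$.

By (4.1), the martingale $M_u$ of $TS^k$ is $z\,\partial_zY_u(z)$ at $z=\lambda\kappa^J$. Since $TS^k\to S$, its increment between $a$ and $b$ tends to zero in $L^2(\tilde{\mathbb P})$. Hence
$$
\mathbb E\big|\partial_z(Y_b-Y_a)(z)\big|\to0\qquad\text{for }z=\lambda\kappa^j,\ j\ge0 .
$$
The cascade representation on the levels above $u$ gives $Y_u(z)=\mathbb E[\log(1+z\xi_u)|\mathcal F_u]$ with $\xi_u\in[0,1]$. So for any random signs $\chi_k$, the functions $\mathbb E[\chi_k\,\partial_z(Y_b-Y_a)(z)]$ are analytic and uniformly bounded on $\operatorname{Re}z>-1/2$. By Vitali's theorem they tend to zero locally uniformly.

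Fix $z_0>0$, let $\chi_k$ be the sign of $(Y_b-Y_a)(z_0)$, and integrate from $0$ to $z_0$. This yields $\mathbb E|Y_b(z_0)-Y_a(z_0)|\to0$. Averaging over $J$ proves (4.3).

*Step 2.* Modify $S^k$ by raising every $m_l\in(a,b]$ to $b$ and merging these levels. Denote the new recursion by $\Phi'$. The new value of $\psi$ is $\Phi'(Y_b)$, and the old one is $\Phi'(Y_a)$. By (4.2) and (4.3) their difference tends to zero. By monotonicity in the exponents, $\|S^k\|^2$ does not increase. The modified sequence is therefore minimizing.

The same holds for finitely many disjoint intervals $[a_i,b_i]$, treated from the lowest upwards. The new multi-overlaps are the old ones evaluated at $(\pi(\tau_{ab}))$, where $\pi=a_i$ on $[a_i,b_i)$ and $\pi(u)=u$ elsewhere. In particular, the new overlap functions still converge to $q$.

Given $\eta>0$, choose the $[a_i,b_i]$ in distinct maximal intervals of constancy of $q$, so that they cover the union of all such intervals up to measure $\eta$. Outside a set of measure $\eta$, $\pi(u)$ is then a function of $q(u)$. So outside an event of probability $n^2\eta$, the new $q_n^k$ is a function of $(q(\tau_{ab}))_{a<b\le n}$.

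Let $\eta\to0$ slowly with $k$ and extract a limit. It is a minimizer with overlap function $q$. Its $q_n$ are functions of $(q(\tau_{ab}))$, because these form a closed subspace of $L^2$. Ultrametricity is inherited from $\tau$. ∎

## 5. Statistics of trees

### 5.1. Proof of Proposition 8

A *gadget* $G$ is a finite tree with root $o$ and with $d_v\ge0$ stubs at each vertex $v$. Given fugacities $z_v$, edge weights $w_{uv}$ and inputs $x_{v,j}\in[0,1]$, let
$$
Z_G(x)=\sum_{s\in\{0,1\}^G}\ \prod_v\Big(z_v\prod_{j\le d_v}(1-\theta x_{v,j})\Big)^{s_v}\prod_{uv}w_{uv}^{s_us_v},
$$
with $0^0=1$. For a finite structure, put $L_G(S)=\Phi(\log Z_G)$, with independent magnetizations as inputs. For the Gibbs measure, put $L_G(N)=\mathbb E\log\langle Z_G\rangle$, with the spins at independent uniform sites as inputs. In both cases let $\Gamma_G=z_o\,\partial_{z_o}L_G$.

*Step 1: the physical weights $z\equiv\lambda$, $w\equiv1-\theta$.* Take the random graph on $N+|G|$ vertices with edge probability $\gamma/N$, and color its edges red or blue by fair coins. A *copy* of $G$ is a red component isomorphic to the tree, with blue degrees $d_v$. The expected number of copies is $cN+o(N)$ for some $c>0$.

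In each copy, choose such an isomorphism uniformly and multiply the fugacity of the root by $e^\varepsilon$. Let $f_N(\varepsilon)$ be the resulting free energy. Let $L_G(S,\varepsilon)$ be $L_G(S)$ with $z_o=\lambda e^\varepsilon$. The following bound is proved in the Appendix.

**Lemma 11.** *For every finite $S$ and every real $\varepsilon$,*
$$
\limsup_N f_N(\varepsilon)\le\mathsf{MP}(S)+c\,\big(L_G(S,\varepsilon)-L_G(S,0)\big).
$$

Condition on given vertices forming a copy. The remaining graph is $\mathbf G_{N,\gamma/N}$. Up to $o(1)$ in total variation, the blue edges of the copy lead to independent uniform sites of that graph. Therefore $f_N'(0)=c\,\Gamma_G(N)+o(1)$.

Now $f_N(\varepsilon)$ is convex, $f_N(0)\to f$, and $0\le\partial_\varepsilon^2L_G\le1$, this derivative being the mean variance of a spin. Lemma 11 thus gives
$$
c\,\varepsilon\,\big(\Gamma_G(N)-\Gamma_G(S)\big)\le\mathsf{MP}(S)-f+c\,\varepsilon^2+o(1).
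$$
Since $\varepsilon$ may have either sign,
$$
\limsup_N|\Gamma_G(N)-\Gamma_G(S)|\le2\sqrt{(\mathsf{MP}(S)-f)/c}. \tag{5.1}
$$

*Step 2: other weights.* Attach $j_v$ leaves to each vertex $v$ of $G$. Subdivide each original edge $e$ by a vertex carrying $j_e$ leaves. The new vertices get no stubs. Summing over their spins shows that the enlarged gadget with physical weights equals, up to a constant factor, the gadget $G$ with
$$
w_e=1+\frac{\theta^2y_e}{(1+(1-\theta)y_e)^2},\qquad z_v=\lambda\kappa^{j_v}\prod_{e\ni v}\frac{1+(1-\theta)y_e}{1+y_e},\qquad y_e=\lambda\kappa^{j_e}. \tag{5.2}
$$
So (5.1) holds at all these weights, with a constant $c$ depending on them.

For the array $Q$ of a finite structure or of the Gibbs measure, let $P_A=\sum_{B\subset A}(-\theta)^{|B|}Q_B\in[0,1]$. This is the mean of $\prod_{a\in A}(1-\theta x^a)$ over one input. Expanding the logarithm around $1$, with $n$ replicas for the $n$-th term, gives
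$$
L_G=\sum_{n\ge1}\frac{(-1)^{n-1}}n\sum_{(A_v):\,\bigcup A_v=[n]}\ \prod_vz_v^{|A_v|}\prod_{uv}w_{uv}^{|A_u\cap A_v|}\ \mathbb E\prod_vP_{A_v}^{d_v}. \tag{5.3}
$$
For fixed $w$ and small $z$ the series converges absolutely, uniformly in the array. It therefore passes to limits of arrays, as does the series for $\Gamma_G$.

By (5.1) and Lemma 2, the series $\Gamma_G$ of $Q$ and of $Q'$ agree at all small $z$ in (5.2). For fixed $(j_e)$ these points form a product of sequences tending to zero, so the coefficients in $z$ agree. Each coefficient is a polynomial in $w$, and each $w_e$ takes infinitely many values independently of the others. Hence all coefficients in $(z,w)$ agree.

*Step 3: nested sets.* Fix integers $k_v\ge1$ with $k_o=n$, and write $v^-$ for the parent of $v$. Extract the coefficient of
$$
\prod_vz_v^{k_v}\prod_{v\ne o}w_{vv^-}^{k_v}.
$$
This forces $A_v\subset A_{v^-}$, hence $A_o=[n]$. We conclude that the sum of $\prod_vP_{A_v}^{d_v}$ over nested families with $|A_v|=k_v$ has the same mean for $Q$ and $Q'$.

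Products of such sums correspond to gluing gadgets at the root. So these sums span the algebras defined like $\mathcal D_n$, but with $P$ in place of $Q$. Finally,
$$
P_{[n]}=(-\theta)^nQ_{[n]}+\sum_{k<n}(-\theta)^k\sum_{|A|=k}Q_A,
$$
so by induction the two families of algebras coincide. ∎

### 5.2. Proof of Proposition 9

We adapt Kelly's counting argument for reconstructing disconnected graphs [8]. Let $\mathcal U_n$ be the compact space of ultrametric matrices $(Q_{ab})_{a\neq b\le n}$ with entries in $[0,1]$, modulo permutations. We claim that the elements of $\mathcal D_n$ which depend only on the $Q_{ab}$ separate the points of $\mathcal U_n$.

This is clear for $n=2$. Let $n\ge3$, and take two matrices which are not separated. By induction, for $2\le k<n$ they have equally many principal submatrices of each type in $\mathcal U_k$. In particular they have the same smallest entry $c$.

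In each matrix the relation $Q_{ab}>c$ splits $[n]$ into at least two blocks, and entries between blocks equal $c$. A submatrix whose entries all exceed $c$ lies inside one block. So the number of blocks of a given type of size at least two is the number of submatrices of that type, minus the number lying in strictly larger blocks. By descending induction on the size, the two matrices have the same such blocks, and then the same number of singletons. This proves the claim.

Now let $Q$ be synchronized. The algebra $\mathcal D_3$ contains all $Q_{12}^j+Q_{13}^j+Q_{23}^j$. So the unordered triple of overlaps has the same law for both arrays, and $Q'$ is ultrametric.

By the Stone–Weierstrass theorem on $\mathcal U_n\times[0,1]$, the pair (type of the matrix, $Q_{[n]}$) has the same law for both arrays. By exchangeability, the labelled matrices have the same law, and the function expressing $Q_{[n]}$ may be taken symmetric. The same function then expresses $Q'_{[n]}$. ∎

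## 6. Infinitely many levels

### 6.1. The top level of a finite minimizer

Assume $\beta\le1$ and $1\le K^\star<\infty$, and represent $S=S^\star$ with $K=K^\star$ levels. Write $m=m_K$ and $\mathcal F=\mathcal F_{m_{K-1}}$. By minimality of $K$, the magnetization is not $\mathcal F$-measurable.

Mark each of the $r$ copies in $H$ independently with probability $\rho$. Let $\mathcal F^\rho$ be generated by $\mathcal F$, the marks and the marked $X_j$. Put
$$
U(x)=\frac1m\log\mathbb E\big[e^{m\ell(H+x)}\,\big|\,\mathcal F^\rho\big],\qquad U_j=U^{(j)}(0).
$$
With $\tilde{\mathbb E}$ referring to $Y=\ell(H)$, define
$$
J_3(\rho)=\tilde{\mathbb E}\big[U_3^2-2mU_2^3\big],\qquad J_4(\rho)=\tilde{\mathbb E}\big[U_4^2-12mU_2U_3^2+6m^2U_2^4\big].
$$
Expressions of this kind arise from the Parisi equation of the SK model, see [3, 11].

**Lemma 12.** *There are $\rho_3,\rho_4\in[0,1]$ with $|J_3(\rho_3)|\le C\beta$ and $J_4(\rho_4)\le C\beta$, where $C$ is an absolute constant.*

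*Proof.* *Step 1: optimality.* Let $S_{m'}$ be $S$ with $m_K$ replaced by $m'$. For $m_{K-1}<m'\le m''<1$, put
$$
\Psi(\rho,m',m'')=\mathsf{MP}\big(\rho S_{m'}+(1-\rho)S_{m''}\big),\qquad g(\rho)=\partial_{m'}\Psi(\rho,m,m).
$$
In $\Psi$, the unmarked copies are integrated first, with exponent $m''$, and then the marked ones, with exponent $m'$. This recursion is smooth in all three variables.

We have $\Psi\ge f=\Psi(\rho,m,m)$, and $m'$ may be decreased, so $g\le0$. Varying $m'=m''$ together gives $\partial_{m''}\Psi(\rho,m,m)=-g(\rho)$. By Lemma 10, both $\Psi-f$ and $\partial_\rho\Psi$ vanish at $(0,m',m)$ and at $(1,m,m'')$. Hence
$$
g(0)=g'(0)=g(1)=g'(1)=0 .
$$
Rolle's theorem gives $\rho_3$ with $g'''(\rho_3)=0$. The remainder formula for Hermite interpolation gives $\rho_4$ with $g''''(\rho_4)=384\,g(1/2)\le0$.

It now suffices to prove that for $n=3,4$,
$$
g^{(n)}(\rho)=\tfrac12(\gamma\bar v)^n\big(J_n(\rho)+O(\beta)\big),\qquad \bar v=\mathbb E\operatorname{Var}\big(\log(1-\theta X)\,\big|\,\mathcal F\big)>0. \tag{6.1}
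$$
All constants in this proof are absolute.

*Step 2: mixed differences.* The edge term of $\mathsf{MP}$ involves two copies, so it contributes a quadratic polynomial to $g$. Put
$$
w=e^{mU},\qquad \Lambda(t)=t\log t,\qquad V=\exp\Big(-\int_0^mY_u\,du\Big).
$$
The density of $\tilde{\mathbb P}$ on $\mathcal F^\rho$ is $Vw(0)$. By (4.1), $\psi$ contributes $m^{-1}\tilde{\mathbb E}[U_0-Y_{m_{K-1}}]$ to $g$. Up to a term independent of $\rho$, this equals $m^{-2}\mathbb E[V\Lambda(w(0))]$.

Differentiating $n$ times in $\rho$ selects $n$ distinct copies. Since $r$ is Poisson, we may treat them as $n$ extra copies, at the price of a factor $\gamma^n$. For these put $u_i=-\log(1-\theta X_i)\in[0,\beta]$ and $v_i=\operatorname{Var}(u_i|\mathcal F)$. They change every $Y_u$ by at most $n\beta$. Therefore
$$
g^{(n)}(\rho)=\frac{\gamma^n}{m^2}\,\mathbb E\big[(1+O(\beta))\,V\Delta\big],\qquad \Delta=\sum_{A\subset[n]}(-1)^{n-|A|}\,\mathbb E_A\,\Lambda\Big(\mathbb E_{A^c}\,w\big(-\textstyle\sum_iu_i\big)\Big).
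$$
Here $V$ and $w$ are computed without the extra copies, and $\mathbb E_A$ integrates $(u_i)_{i\in A}$ given $\mathcal F$.

*Step 3: expansion of $\Delta$.* Linear terms in $\Lambda$ cancel from $\Delta$. We may therefore normalize $w(0)=1$ and assume $\Lambda'(1)=0$. Note that $w^{(j)}=O(m)w$ for each $j\ge1$, so the $U_j$ with $j\ge1$ are bounded.

Write $u_i=\bar u_i+\varepsilon_i\xi_i$, with $\xi_i$ centered and $\varepsilon_i=1$. Both $\Delta$ and $\partial_{\varepsilon_i}\Delta$ vanish when $\varepsilon_i=0$. Thus
$$
\Delta=\int_{[0,1]^n}\prod_i(1-\varepsilon_i)\ \partial_{\varepsilon_1}^2\cdots\partial_{\varepsilon_n}^2\Delta\ d\varepsilon .
$$
The derivative is a finite sum of expectations of products. Each product consists of a factor $\Lambda^{(k)}$, $k$ derivatives of $w$, and two copies of each $\xi_i$, equal or independent. The arguments of $w$ are $O(\beta)$, and that of $\Lambda^{(k)}$ is $1+O(m\beta)$.

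Replacing these arguments by $0$ and $1$ costs $O(m^2\beta)\prod_iv_i$; for $k=1$ this uses $\Lambda'(1)=0$. What remains is the coefficient of $\prod_i\varepsilon_i^2$ in $\Delta$ at $\bar u=0$.

To second order, putting $i$ in $A$ applies $1+\frac12\varepsilon_i^2v_i\partial_x^2$ to the whole expression. Leaving $i$ out replaces $w$ by $w+\frac12\varepsilon_i^2v_iw''$. The coefficient is therefore $\prod_iv_i\cdot\mathcal L^n\Lambda(w)$ at $x=0$. Here $\mathcal L=\frac12\partial_x^2+\mathsf D$, where $\mathsf D$ is the derivation commuting with $\partial_x$ for which $\mathsf Dw=-\frac12w''$.

We have $\mathcal L(wF)=w\,\mathcal AF$ with $\mathcal A=\mathcal L+mU'\partial_x$, and
$$
\mathcal AU=\tfrac m2U'^2,\qquad\mathcal AU'=0,\qquad\mathcal AU''=-mU''^2,\qquad\mathcal AU'''=-3mU''U'''.
$$
Also $\mathcal A(FG)=F\mathcal AG+G\mathcal AF+F'G'$. So for $n=1,2,3,4$, the quantity $\mathcal L^n\Lambda(w)$ is $\frac12m^2w$ times, respectively,
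$$
U'^2,\qquad U''^2,\qquad U'''^2-2mU''^3,\qquad U''''^2-12mU''U'''^2+6m^2U''^4 .
$$
The $v_i$ are independent of each other and of $(V,w)$, and have mean $\bar v$. This proves (6.1). ∎

### 6.2. Approaching a replica symmetric point

Let $I_n(m,x)$ be the integrand of $J_n$ with $U_j$ replaced by $\ell^{(j)}(x)$. With $y=\tanh(x/2)$ we have $\ell''=(1-y^2)/4$ and $\ell'''=-y\ell''$. Hence
$$
\begin{aligned}
I_3&=\tfrac12\,\ell''^2\big[(2+m)y^2-m\big],\\
I_4&=\tfrac18\,\ell''^2\big[2(3y^2-1)^2-24my^2(1-y^2)+3m^2(1-y^2)^2\big].
\end{aligned}\tag{6.2}
$$

**Lemma 13.** *Fix $\gamma$. Suppose that $S^\star=\nu$ at a point $(\beta,h)$ with $\beta<1$, and that this point is a limit of points with $1\le K^\star<\infty$. Then, with $C$ as in Lemma 12, one of the following holds.*

*(A) $\big(\mathbb E\ell''''(H_\nu)\big)^2\le C\beta$.*

*(B) For some $m\in(0,1)$, both $|\mathbb EI_3(m,H_\nu)|\le C\beta$ and $\mathbb EI_4(m,H_\nu)\le C\beta$.*

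*(C) There are i.i.d. pairs $(M_j,X'_j)$ in $[0,1]^2$, with $M_j\sim\nu$ and $\mathbb E[X'_j|M_j]=M_j$, such that*
$$
\Big|\mathbb E\,\frac{1+e^{H[X']}}{1+e^{H[M]}}\,I_3(1,H[X'])\Big|\le C\beta .
$$

*Proof.* By Theorem 3 the finite minimizers converge to $\nu$, so (3.1) holds along them. Write $M=M_{1/2}$. We first show that
$$
Y_u-\ell(H[M])\to0\ \text{ in }L^1\qquad(0<u<1). \tag{6.3}
$$
By monotonicity in the exponents, $Y_{1-\varepsilon}$ lies between
$$
\tfrac1{1-\varepsilon}\log\mathbb E[e^{(1-\varepsilon)Y}|\mathcal F_{1-\varepsilon}]\qquad\text{and}\qquad\log\mathbb E[e^Y|\mathcal F_{1-\varepsilon}]=\ell(H[M_{1-\varepsilon}]).
$$
These differ by $O(\varepsilon)$, since $Y$ is bounded. By (3.1), $Y_{1-\varepsilon}$ is then within $O(\varepsilon)+o(1)$, in $L^1$, of the $\mathcal F_u$-measurable variable $\ell(H[M_u])$. By (4.2) so is $Y_u$, and (6.3) follows.

The density of $\tilde{\mathbb P}$ on $\mathcal F^\rho$ is therefore $\exp(mU_0-m\ell(H[M]))+o(1)$ in $L^1$. Pass to a subsequence along which the top exponent $m$ converges, and apply Lemma 12.

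If $m\to0$, the density tends to $1$, eventually $X=M$, and $U_4=\mathbb E[\ell''''(H)|\mathcal F^\rho]+o(1)$. Jensen's inequality gives (A).

If $m\to\mu\in(0,1)$, then $X-M_{\mu/2}\to0$ by (3.1), and $M_{\mu/2}$ is eventually $\mathcal F$-measurable. So $U_j-\ell^{(j)}(H[M])\to0$ in probability, uniformly in $\rho$, and the density tends to $1$. This gives (B).

If $m\to1$, let $X_j'=\mathbb E[X_j|\mathcal F^{\rho_3}]$. Then $U_j-\ell^{(j)}(H[X'])\to0$. A weak limit of the pairs $(M,X')$ gives (C). ∎

### 6.3. Proof of Theorem 6

Call a sequence of parameters *admissible* if $\gamma\to\infty$, $\beta\sqrt\gamma\to b\in[0,\infty)$ and $h-\gamma\beta/2\to0$. We pass to subsequences freely. Write $s=\ell'$ and $\bar s(x)=\beta^{-1}\int_0^\beta s(x-t)\,dt$, so that $-\log(1-\theta s)=\beta\bar s$.

Let $T\nu=\nu$. Then $h-H_\nu$ is compound Poisson, with jumps distributed as $\beta\bar s(H_\nu)$. Along an admissible sequence, $H_\nu-\mathbb EH_\nu$ is thus asymptotically Gaussian with bounded variance, and
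$$
\mathbb EH_\nu=\gamma\beta\big(\tfrac12-\mathbb E\bar s(H_\nu)\big)+o(1).
$$
If $\mathbb EH_\nu$ had a nonzero limit, finite or not, the bracket would eventually have the opposite sign. Hence $\mathbb EH_\nu\to0$, and
$$
H_\nu\Rightarrow\mathsf Z\sim\mathcal N(0,v),\qquad v=b^2\,\mathbb Es(\mathsf Z)^2\in[b^2/4,\,b^2]. \tag{6.4}
$$

*Step 1: replica symmetry fails for large $b$.* This is a version of the classical negative entropy argument. Suppose $S^\star=\nu$ along an admissible sequence. Consider the $1$-level structure which draws $X\sim\nu$ at level $0$, and then a Bernoulli$(X)$ variable as magnetization.

At $m_1=1$ its functional equals $\mathsf{MP}(\nu)=f$, so its derivative in $m_1$ is nonpositive there. This derivative is $\mathbb ED_{\rm site}-\frac\gamma2\mathbb ED_{\rm edge}$. Each $D$ is the relative entropy of the tilted law of the Bernoulli variables with respect to their product law $P$.

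At the site, the tilted law is $(1-s(H_\nu))P+s(H_\nu)P'$, where $P'$ gives each occupied variable an extra weight $e^{-\beta}$. With $\mathcal H$ the binary entropy,
$$
D_{\rm site}\ge s(H_\nu)\,D(P'|P)-\mathcal H(s(H_\nu)),\qquad D(P'|P)=\sum_{j\le r}\Big(\tfrac{\beta^2}2X_j(1-X_j)+O(\beta^3)\Big).
$$
At the edge, $D_{\rm edge}=\frac{\beta^2}2X_1X_2(1-X_1X_2)+O(\beta^3)$. With $\chi=\mathbb Es'(\mathsf Z)$, we obtain in the limit
$$
0\ \ge\ \tfrac14b^2\chi-\mathbb E\mathcal H(s(\mathsf Z))-\tfrac14b^2(\chi-\chi^2)\ =\ \tfrac14b^2\chi^2-\mathbb E\mathcal H(s(\mathsf Z)).
$$
As $b\to\infty$, we have $b^2\chi^2\ge v\chi^2\to1/(2\pi)$, while the entropy term tends to zero. Fix $b_0$ for which the inequality is impossible. Then $\beta=b_0/\sqrt\gamma$, $h=\gamma\beta/2$ is not replica symmetric for large $\gamma$. We set $b_1=2b_0$.

*Step 2: the fixpoint is eventually unique along any admissible sequence.* A fixpoint exists by Schauder's theorem. Suppose there are two, $\nu^0\ne\nu^1$, and let $H^t$ be the field of $(1-t)\nu^0+t\nu^1$. Write $[F]=\mathbb EF(H^1)-\mathbb EF(H^0)$. Let $\Theta\in(0,\infty)$ be the supremum of $[F]$ over all $F$ whose first three derivatives are bounded by $1$.

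For such $F$, Poisson interpolation and the fixpoint property give
$$
[F]=\gamma\,[\bar F\circ(\beta\bar s)],\qquad \bar F(u)=\int_0^1\mathbb EF(H^t-u)\,dt .
$$
Expand $\bar F$ to second order at $0$. The remainder, composed with $\beta\bar s$, has its first three derivatives of order $\beta^3$. With $e_k=\gamma\beta^k[\bar s^k]$, and since $\gamma\beta^3\to0$,
$$
[F]=\int_0^1\Big(-e_1\,\mathbb EF'(H^t)+\tfrac12e_2\,\mathbb EF''(H^t)\Big)dt+o(\Theta), \tag{6.5}
$$
uniformly in $F$. So eventually $\Theta\le2(|e_1|+|e_2|)$. Also $e_2=O(\Theta)$, and $H^t\Rightarrow\mathsf Z_t\sim\mathcal N(0,v_t)$ with $v_t\in[b^2/4,b^2]$.

Take $F=\bar s$ in (6.5). The left side is $e_1/(\gamma\beta)$, and $s''$ is odd while $s'>0$. Hence $e_1=o(\Theta)$.

Next take $F=\bar s^2$. For $b>0$, Gaussian integration by parts gives, with $y=\tanh(\mathsf Z_t/2)$,
$$
\frac{b^2}2\,\mathbb E(s^2)''(\mathsf Z_t)=\frac{b^2}{8v_t}\,\mathbb E\big[\mathsf Z_t\,y(1-y^2)\big]\in[0,\tfrac12],
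$$
because $|x|\le\cosh^2(x/2)$. For $b=0$ the left side is zero. In both cases $|e_2|\le\frac12|e_2|+o(\Theta)$. So $\Theta=o(\Theta)$, a contradiction.

*Step 3: (A), (B) and (C) eventually fail along any admissible sequence.* A symmetric unimodal measure $p$ is a mixture of uniform laws on centered intervals, possibly degenerate. Hence
$$
\int F'\,dp\ge0\quad\text{for odd }F\text{ with }F\ge0\text{ on }[0,\infty)\text{ and }F'\text{ bounded}. \tag{6.6}
$$

For (A), apply this to $F=-\ell'''$. The inequality is strict here, so $\mathbb E\ell''''(\mathsf Z)<0$.

Alternative (B) would give $m\in[0,1]$ with $\mathbb EI_3(m,\mathsf Z)=0$ and $\mathbb EI_4(m,\mathsf Z)\le0$. Let $a_k$ be the mean of $y^{2k}$ under the law of $\mathsf Z$ reweighted by $\ell''^2$. By (6.2), $a_1=m/(2+m)$ and
$$
\Xi:=(18+24m+3m^2)\,a_2-(12+24m+6m^2)\,a_1+2+3m^2\le0 .
$$
The reweighted law of $y$ is symmetric and unimodal, so $a_2\ge\frac95a_1^2$. This gives
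$$
\tfrac54(2+m)^2\,\Xi\ \ge\ 10-20m-17m^2+24m^3+3m^4 .
$$
The right side is decreasing on $[0,\frac25]$ and positive at $\frac25$. On the other hand, (6.6) with $F=\ell''^2y(1-y^2)$ yields $1-8a_1+7a_2\ge0$. This gives
$$
7(2+m)\,\Xi\ \ge\ 36m^2+8m-8,
$$
which is positive for $m\ge\frac25$. So $\Xi>0$ for every $m$, and (B) fails.

For (C), the difference $H[X']-H[M]$ is a Poisson sum of terms $\eta_j$ with $|\eta_j|\le\beta$ and $\mathbb E[e^{\eta_j}|M_j]=1$. Thus $\mathbb E[\eta_j|M_j]=-\frac12\mathbb E[\eta_j^2|M_j]+O(\beta^3)$, and the covariance of this sum with $H[M]$ is $O(\gamma\beta^3)$. In the limit the sum is therefore $\mathcal N(-a/2,a)$ for some $a\ge0$, independent of $\mathsf Z$.

Under the weight appearing in (C), the limit of $H[X']$ then has law $\cosh(x/2)\,p(dx)$. Up to a constant, $p$ is the convolution of $\mathcal N(0,a)$ with the law of $\mathsf Z$ reweighted by $1/\cosh(x/2)$. It is symmetric and unimodal. Taking $F=\cosh(x/2)\,\ell''^2y$ in (6.6) gives $\int\cosh(x/2)\,\ell''^2(1-4y^2)\,dp\ge0$. Consequently
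$$
\int\cosh(x/2)\,I_3(1,x)\,dp\le-\frac18\int\cosh(x/2)\,\ell''^2\,dp<0 .
$$
The integrand in (C) is bounded and continuous, so (C) fails too.

*Conclusion.* If no $\gamma_0,\delta$ satisfied i) and ii), there would be an admissible sequence of counterexamples. Step 2 rules this out for i). Lemma 13 and Step 3 rule it out for ii).

For iii), consider the segment $h=\gamma\beta/2$, $0<\beta\le b_0/\sqrt\gamma$. Its points with small $\beta$ are replica symmetric, by the decoupling theorem of [9] and Corollary 5(c). Its endpoint is not, by Step 1. The replica symmetric set is closed, so the segment contains a replica symmetric point which is a limit of points with $K^\star>0$. Near it, the points with $K^\star>0$ form a nonempty open set. By ii), $K^\star=\infty$ on this set. ∎

## 7. Appendix

**Distance zero.** Put two finite structures on a common grid $(m_l)$. Start from the monomials on $[0,1]$, and repeatedly form products of the functions $\eta\mapsto\int F\,d\eta$, with $F$ from the previous stage. By the Stone–Weierstrass theorem, the integrals against $\zeta$ of the functions obtained after $K$ stages determine $\zeta$. These integrals are exactly the values of the $q_n$ on the various tree shapes, and every shape has positive probability.

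**Compactness.** Fix $n$ and one of the finitely many sequences of mergers of $[n]$. The corresponding heights $u_1<\dots<u_k$ have a density. Let one height $u$ vary between its neighbors. Then
$$
q_n=\mathbb E\Big[A\prod_jA^j_u\Big].
$$
The $A_u^j$ are $[0,1]$-valued martingales, one for each block separating at $u$. The factor $A\in[0,1]$ accounts for the other replicas and is measurable at the preceding height.

In an increment of $q_n$, the terms linear in the martingale increments have mean zero. The rest is bounded by $n\sum_j\mathbb E(A^j_{u'}-A^j_u)^2$. So the total variation of $q_n$ in $u$ is at most $n^2$, uniformly in $S$. By the Kolmogorov–Riesz theorem and boundedness, the $q_n$ form a precompact subset of $L^2$. Hence $\mathfrak S$ is compact.

**The interpolation of [7, 19].** Let $S$ be finite with $B=\|S\|^2<\infty$. Weight the pairs $(\sigma,\alpha)$ by the product of:

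- $v_\alpha\lambda^{\sum_i\sigma_i}$;
- Poisson$(t\gamma N/2)$ *edges* $1-\theta\sigma_i\sigma_j$;
- Poisson$((1-t)\gamma N)$ *fields* $1-\theta\sigma_iX^\alpha$.

All sites are uniform, and each field has its own copy of $X$. Let $\varphi(t)$ be the free energy, so that $\varphi(0)=\psi(S)$ and $\varphi(1)=f_N+o(1)$.

Since $\langle\sigma_i\rangle\le\lambda/(1+\lambda)$, one edge or field lowers the log partition function by at most $\log(1+\lambda)$, also for $\theta=1$. The averaged law of the genealogy of replicas is unaffected by the weights [15, Theorem 4.4]. Expanding the logarithms therefore gives
$$
\varphi'(t)=\frac\gamma2B-\frac\gamma2\sum_{n\ge1}\frac{\theta^n}n\,\mathbb E\big\langle(R_{[n]}-q_n)^2\big\rangle_t\ \le\ \frac\gamma2B. \tag{7.1}
$$

*Proof of Lemma 2.* We have $\psi=\mathbb E\log(1+\lambda\xi)$, where $\xi=\sum_\alpha v_\alpha\prod_{j\le r}(1-\theta X_j^\alpha)\in[0,1]$. The moments of $\xi$ are $\mathbb E\exp(\gamma(P_{[n]}-1))$. So $\psi$ extends to a jointly continuous function. The series $\|S\|^2$ is lower semicontinuous, and continuous when $\theta<1$.

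For $\theta=1$, take finite $S^k\to S$ and multiply the magnetizations by $c<1$. Letting $k\to\infty$ and then $c\uparrow1$ gives the required approximating sequence.

The functions $f_N$ are locally Lipschitz in $(\theta,h,\gamma)$, uniformly in $N$; in particular $|\partial_\theta f_N|\le\gamma\lambda/2$. With Fact 1, $f$ therefore exists and is continuous up to $\theta=1$. There, (7.1) gives $f\le\inf\mathsf{MP}$. Conversely, replacing $X$ by $\theta X$ shows that the infimum at $1$ is at most the infimum at any $\theta<1$. Letting $\theta\uparrow1$ gives equality. Compactness and lower semicontinuity give a minimizer. ∎

*Proof of Lemma 11.* The perturbation depends on the blue degrees, so we interpolate at fixed degrees, in the manner of [20, 10]. Changing one edge affects boundedly many copies. We may therefore use the Poisson multigraph, and write $N$ for its number of vertices.

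Condition on the red edges, the blue degrees and the chosen roots. The fugacities are then fixed, and the blue edges form a uniform pairing of $D$ half-edges. Let $F(a,b)$ be the mean log partition function when $a$ random pairs of half-edges form edges, $b$ further random half-edges carry fields, and the other $k=D-2a-b$ are free.

With $R_{[n]}$ now averaged over the free half-edges,
$$
\begin{aligned}
F(a+1,b)-F(a,b)&=-\sum_n\frac{\theta^n}n\,\mathbb E\langle R_{[n]}^2\rangle+O(1/k),\\
F(a,b+1)-F(a,b)&=-\sum_n\frac{\theta^n}n\,\mathbb E\langle R_{[n]}\,q_n\rangle .
\end{aligned}
$$
Since $2Rq\le R^2+q^2$, it follows that
$$
\tfrac12F(a+1,b)+\tfrac12F(a,b)\le F(a,b+1)+\tfrac12B+O(1/k). \tag{7.2}
$$
Let $k_0=\lceil D^{2/3}\rceil$ and start at $(0,D-2k_0)$. At each step remove a field, and add an edge with probability $1/2$. Stop when no field is left, or when the number of free half-edges drops to $k_0$. That number is a simple random walk, so the second event has probability at most $D^{-1/3}$.

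Sum (7.2) along the walk. Adding edges decreases $F$, and each field changes it by $O(1)$. We obtain
$$
F(D/2,0)\le F(0,D)+\tfrac12DB+O(D^{2/3}).
$$
The quantity $F(0,D)$ is a sum over the red components, and each copy of $G$ contributes $L_G(S,\varepsilon)$. At $\varepsilon=0$ its mean is $N\varphi(1/2)+O(\sqrt N)$, because $D$ is within $O(\sqrt N)$ of $\gamma N/2$ in mean. Therefore
$$
f_N(\varepsilon)\le\varphi(1/2)+\frac\gamma4B+c\,\big(L_G(S,\varepsilon)-L_G(S,0)\big)+o(1).
$$
By (7.1), $\varphi(1/2)+\frac\gamma4B\le\mathsf{MP}(S)$. ∎
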